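# The Price of Exit in the Federated Network Effects Game

Claude

*Autonomous unpublished manuscript*

## Abstract

When federated learning (FL) is modeled as a network effects game, the server must pay early clients until the coalition can sustain itself. These clients may leave in any round, so one payment does not keep them. We ask how much this freedom costs. The *price of exit* is the ratio between the least payment that reaches the largest equilibrium when clients may leave and the least payment when joining is binding. If the clients share a utility curve and hold equal amounts of data, we prove that the price is at most $e$, for every nondecreasing curve and all personal costs. This constant is tight in mean estimation. For $M$ clients with unequal amounts of data, we determine the worst case exactly for every $M$, and it equals $\sqrt M+O(1)$. With two different utility curves, the worst case is exactly $M$. All three answers extend, with exact constants, to memberships that lapse at a given rate.

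## 1 Introduction

A federated model improves as clients contribute data, so the first clients to join have the least to gain. Hu, Ngo, Zheng, Smith and Wu [1] formalize this as a network effects game. In each round, a client participates if its gain at the current coalition size covers its personal cost. The empty coalition is typically an equilibrium. The server escapes it by paying clients the difference between cost and gain.

In this dynamic, members reconsider their decision in every round. A server that recruits slowly benefits from network effects, since each newcomer sees a larger coalition and needs less money. However, it must keep paying the earlier recruits while it waits. A server that recruits everyone at once avoids these repeated payments, but gets no help from network effects. Binding contracts would remove the conflict, because the server could sign clients one at a time and pay each of them once. This leads to our question:

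> *How much more does it cost to start a federation when its members are free to leave?*

We call the ratio of the two optimal payments the price of exit. To cover intermediate contracts, we charge the server a fraction $\lambda\in[0,1]$ of a member's shortfall in each round that the member is retained. The case $\lambda=1$ is the dynamic of [1], and $\lambda=0$ is binding membership. **Our contributions** are as follows.

- In a mean estimation problem with tipping point $m$, the optimal payment under free exit is $(e+o(1))\ln m$. Binding contracts cost $(1+o(1))\ln m$, and moving directly to the tipping point costs $m-1$ (Section 4).
- For equal sample sizes and any common utility curve, the price of exit is at most
$$\kappa(\lambda)=\min_{r>1}\frac{r-1+\lambda}{\ln r},\qquad \kappa(1)=e.$$
This holds for all costs and any number of tipping points, and the constant is optimal (Section 5.1).
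- For unequal sample sizes, a short recursion gives the exact worst case for every $M$. It equals $\sqrt{\lambda M}+O(1)$. If sizes differ by a factor of at most $\rho$, the worst case is $\Theta(\min\{\rho,1+\sqrt{\lambda M}\})$ (Section 5.2).
- Without a common curve, the worst case is exactly $1+\lambda(M-1)$, even with equal sample sizes (Section 5.3).

## 2 Related work

**Incentives in federated learning.** We use the game and the shortfall payments of [1, Section 6.3]. The scheme proposed there solves a knapsack problem to move to the next tipping point, and it is not compared with binding membership. Li et al. [2] design a welfare-maximizing mechanism for non-monotone network effects. Yashwanth et al. [3] sustain participation through the aggregation rule instead of money.

**Subsidies under network effects.** Our binding benchmark is the divide-and-conquer contract of Segal [4] and Winter [5], restricted to nonnegative payments. It also corresponds to partial incentives in irreversible threshold models, which Cordasco et al. [6] optimize on cliques and trees.

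The closest works with reversible decisions are by Weber [7] and Huang et al. [8]. Weber evaluates families of uniform subsidies in continuous time, without proving that they minimize cost. Huang et al. minimize per-round rewards that move a population playing a bimatrix game between equilibria. They prove hardness, an additive approximation, and algorithms for special cases. We know of no earlier bound on the ratio between the reversible and irreversible optima.

**Techniques.** Randomly shifted geometric grids are a standard tool. They give the competitive ratio $e$ for online bidding, which Chrobak et al. [9] proved optimal. When all clients have the same cost and $\lambda=1$, our constant $e$ is an averaged form of that result. The new step for arbitrary costs is Lemma 10, whose proof is a total positivity argument in the sense of Karlin [10]. For unequal sizes, we reduce the problem to a randomized relative of jump search [11] and the two-egg puzzle, and solve that game exactly.

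## 3 Problem Formulation and Preliminaries

We first recall the participation dynamic and then define the two payment problems.

### 3.1 Participation Dynamic

There are $M$ clients. Client $i$ has a positive integer number $n_i$ of samples, a cost $c_i$, and a utility gain $U_i(N)$ that is nondecreasing in the number $N$ of samples in the coalition. The server knows all of these. Write $N(S)=\sum_{i\in S}n_i$. As in [1, Section 6.3], without payment a coalition of size $N$ is followed by one of size
$$h(N)=\sum_{i:\,U_i(N)\ge c_i}n_i .$$

Iterating $h$ from $N([M])$ leads to its largest fixed point $N^*$, which we assume is positive. By monotonicity, the dynamic converges to $N^*$ from every size at least $N^*$. The server's task is therefore to reach such a size from the empty coalition.

**Shortfall.** The least payment that makes client $i$ participate in the next round is
$$s_i(N)=(c_i-U_i(N))^+ .$$

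**Common curve.** The clients have a *common curve* if $U_i(N)=u(N)+\alpha_i$ for one function $u$ and constants $\alpha_i$. This includes the oracle utility in the appendix of [1]. In this case we absorb $\alpha_i$ into $c_i$ and write $U_i=u$.

### 3.2 Payment with and without Exit

A *plan* is a sequence of coalitions $\emptyset=S_0,S_1,\dots,S_T$ with $N(S_T)\ge N^*$. The coalitions need not be nested. The *bill* of a plan consists of entry payments and renewals:
$$B_\lambda=\sum_{t=0}^{T-1}\Bigg[\sum_{i\in S_{t+1}\setminus S_t}s_i(N(S_t))+\lambda\sum_{i\in S_{t+1}\cap S_t}s_i(N(S_t))\Bigg].$$
Let $P_\lambda$ be the smallest bill over all plans.

The value $P_1$ is exactly the least total payment in the dynamic of [1]. Every successful run defines a plan whose bill is at most the money spent. Conversely, offering a plan's payments keeps the actual coalition a superset of $S_t$, because volunteers only lower the shortfalls.

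The value $P_0$ is the least payment when joining is binding. For $0<\lambda<1$, suppose that each membership lapses with probability $\lambda$ per round and is renewed at the current shortfall. Then $B_\lambda$ is the expected expense of a plan fixed in advance.

**Definition 1 (Price of exit).** For $0<\lambda\le1$ and $P_0>0$, the price of exit is $P_\lambda/P_0$.

**Lemma 2.** *The value $P_0$ is attained by a plan that adds one client per round, removes nobody, and stops on first reaching size at least $N^*$. Moreover,*
$$P_0\le P_\lambda\le\big(1+\lambda(M-1)\big)P_0 .$$

From now on we fix $\lambda\in(0,1]$ and write $\kappa=\kappa(\lambda)$. The minimizer in its definition satisfies $r\ln r=r-1+\lambda$, so it equals $\kappa$ itself. In particular, $\kappa=1+\sqrt{2\lambda}+O(\lambda)$ as $\lambda\to0$.

Some of our examples allow zero costs. Making these costs slightly positive changes the ratios arbitrarily little. Proofs of the lemmas and theorems are in the appendix.

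## 4 Price of Exit in a Mean Estimation Problem

We begin with the mean estimation problem of [1], with zero prior variance. Each client holds $n$ samples of unit variance. In a coalition of $K\ge1$ clients, the gain is $(1-1/K)/n$. The gain at $K=0$ is zero. We measure payments in units of $1/n$.

Give every client the cost $1-1/m$ in these units, where $2\le m\le M$. A coalition of fewer than $m$ clients collapses, while a coalition of $m$ clients attracts everyone. Let $H_j=1+1/2+\dots+1/j$.

**Theorem 3 (Payment in mean estimation).** *In this population, $P_0=H_{m-1}$ and*
$$\kappa\,(\ln m-1)\le P_\lambda\le\kappa\,H_{m-1}.$$
*Hence the price of exit tends to $\kappa$ as $m\to\infty$.*

Under free exit, both extreme strategies are far from optimal. The tipping-point scheme of [1, Section 6.3] recruits $m$ clients at once and pays $m-1$. Recruiting one client per round costs $m/2+O(\log m)$. Theorem 3 shows that a logarithmic payment is enough.

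## 5 Price of Exit in FL with Utility Oracle

We now allow arbitrary nondecreasing utilities and arbitrary costs. We first show that mean estimation is the worst case when clients differ only in their costs. We then let sample sizes and utility curves differ.

### 5.1 Equal Sample Sizes

With arbitrary costs, the right speed of recruitment depends on the population. For example, take $n_i=1$, $u(N)=N$ and $c_i=i$. Adding one client per round costs $M$ in total, while geometric growth costs $\Omega(M^2)$. In Section 4, adding one client per round was far too slow. Nevertheless, a single constant covers every population.

**Theorem 4 (Price of exit with equal sample sizes).** *If the clients have a common curve and equal sample sizes, then*
$$P_\lambda\le\kappa(\lambda)\,P_0 .$$
*In particular, $P_1\le eP_0$. No smaller constant is valid. A plan meeting the bound can be computed with $O(M^2)$ arithmetic operations.*

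The idea is to measure growth in money. Sort the clients by cost. At coalition size $k$, divide the total shortfall of the first $k+1$ clients by that of the first $k$. The running product of these ratios is the quantity that should grow geometrically, by a factor of about $\kappa$ per round.

**Remark 5 (Starting without payment).** The theorem also compares sequential and concurrent logit dynamics, the latter studied in [12]. Suppose nobody is paid, and a revising client participates with probability $1/(1+e^{\beta(c_i-U_i(N))})$. Fix the population and a sufficiently long horizon, and let $\beta\to\infty$.

The probability of reaching size at least $N^*$ is $e^{-\beta P_1+O(1)}$ if all clients revise in every round. It is $e^{-\beta P_0+O(1)}$ if one uniformly random client revises per round. Indeed, each participation probability lies between $\frac12e^{-\beta s_i(N)}$ and $e^{-\beta s_i(N)}$. A union bound over plans gives the upper estimates, and following an optimal plan gives the lower ones. Under the assumptions of Theorem 4, concurrent revision therefore multiplies the exponent by at most $e$.

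### 5.2 Extension: Unequal Sample Sizes

A large client may be indispensable from the start, yet unwilling to stay unpaid until nearly everyone has joined. The server then pays for that client in every round and must hurry the others.

To state the worst case, set $d_0=0$. For $j\ge1$, let $d_j$ be the unique solution of
$$d_j=\sum_{i=0}^{j-1}\Big(1-\frac{d_j-d_i}{\lambda}\Big)^+ . \tag{1}$$
Define $R_M=1+d_{M-1}$. For $\lambda=1$, the first four values of $R_M$ are $1,\ \frac32,\ \frac{11}6,\ \frac{19}9$.

**Theorem 6 (Price of exit with unequal sample sizes).** *Over all populations of $M$ clients with a common curve, the maximum price of exit is exactly $R_M$. Moreover,*
$$\sqrt{\lambda(M-1)}-\tfrac13\le R_M\le\sqrt{\lambda(M-1)}+1 .$$

The next result describes the transition between Theorems 4 and 6.

**Theorem 7 (Bounded imbalance).** *Let $M\ge3$ and $\rho\ge1$. Consider populations of at most $M$ clients with a common curve and $\max_i n_i\le\rho\min_i n_i$. Each satisfies $P_\lambda\le\kappa\lceil\rho\rceil P_0$, and their worst price of exit is*
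$$\Theta\big(\min\{\rho,\ 1+\sqrt{\lambda M}\}\big),$$
*with absolute constants. The lower bound holds both for $u(N)=N$ and for the mean estimation gain $U_i(N)=1/n_i-1/\max\{N,1\}$.*

### 5.3 Extension: Different Utility Curves

Without a common curve, the elementary bound of Lemma 2 cannot be improved.

**Theorem 8 (Price of exit with different curves).** *Over all populations of $M$ clients, the maximum price of exit is $1+\lambda(M-1)$. It is attained with equal sample sizes and at most two utility curves.*

## 6 Discussion

We have determined how much binding membership can save a server that is starting a federation. If clients differ only in their costs, it saves at most a factor of $e$. Memberships that last $1/\lambda$ rounds on average already come within a factor $1+O(\sqrt\lambda)$ of permanent ones. Contracts matter much more when data is concentrated in a few clients or when clients value the model differently.

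Our analysis assumes myopic clients, known costs and monotone utilities, and it leaves open the sharp constant in Theorem 7. Clients who anticipate future payments would require a different analysis.

## A Appendix: Basic Reductions

**Proof of Lemma 2.** Given a plan, list its clients by their first entry. If client $i$ first enters from $S_t$, then all members of $S_t$ precede $i$ in the list. Adding the clients one at a time in this order therefore raises no first entry payment. We may stop as soon as the target is reached. This proves the first claim.

In such a plan, each client renews at most $M-1$ times and its shortfall never increases. This gives the upper bound on $P_\lambda$. The lower bound follows from $B_0\le B_\lambda$. ∎

The rest of this appendix section concerns a common curve $u$.

**Levels.** We use the identity
$$(c-v)^+=\int_{\mathbb R}\mathbf 1\{v\le y<c\}\,dy .$$
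A payment to client $i$ at size $N$ *covers level $y$* if $u(N)\le y<c_i$. A bill is thus the integral over $y$ of the number of payments covering $y$, where renewals have weight $\lambda$.

**Chains and schedules.** A *chain* of length $m$ consists of reals $c_1,\dots,c_m$ and $u_0\le\dots\le u_{m-1}$. An ordered list of clients defines a chain through $u_k=u(n_1+\dots+n_k)$. Put
$$A=\sum_{k=1}^m(c_k-u_{k-1})^+,\qquad F(b,a)=\sum_{i=1}^b(c_i-u_a)^+ .$$
Here $A$ is the binding bill for adding the listed clients one at a time.

A *schedule* is a sequence $0=K_0<K_1<\dots<K_T=m$. The plan in which $S_t$ consists of the first $K_t$ clients has bill
$$B(K)=\sum_{t=0}^{T-1}\big[F(K_{t+1},K_t)-(1-\lambda)F(K_t,K_t)\big]. \tag{2}$$
For $z\in[m]$, write $\tau(z)=\min\{t:K_t\ge z\}$.

**Cutting a chain.** Call a chain *connected* if $F(k,k)>0$ for all $1\le k<m$. If $F(k,k)=0$, the first $k$ clients need no further payment once the schedule reaches $k$. We can then cut the chain into
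$$(c_1,\dots,c_k;\ u_0,\dots,u_{k-1})\quad\text{and}\quad(c_{k+1},\dots,c_m;\ u_k,\dots,u_{m-1}).$$
The value $A$ is the sum of the values of the two parts. The bill of a concatenation of schedules is likewise the sum of their bills. To prove a bound of the form $B(K)\le CA$, it therefore suffices to treat connected chains.

**Lemma 9 (Sorting by cost).** *Suppose $n_{\max}\le\rho\,n_{\min}$. List the clients by nondecreasing cost, and stop when their total size first reaches at least $N^*$. The resulting chain satisfies $A\le\lceil\rho\rceil P_0$. For equal sizes, $A=P_0$.*

*Proof.* Fix a level $y$. Let $Z$ be the least integer $N\ge0$ such that $u(N)>y$ or $N=N^*$. In a plan of the form in Lemma 2, the entry payment of client $i$ covers $y$ exactly when $c_i>y$ and its predecessors hold fewer than $Z$ samples. Set
$$D=\Big(Z-\sum_{i:\,c_i\le y}n_i\Big)^+ .$$

The clients whose predecessors hold fewer than $Z$ samples together hold at least $Z$. Hence, in any order, at least $\lceil D/n_{\max}\rceil$ entry payments cover $y$.

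In the sorted order, the clients with $c_i\le y$ come first. The number of entry payments covering $y$ is then at most
$$\lceil D/n_{\min}\rceil\le\lceil\rho\rceil\,\lceil D/n_{\max}\rceil .$$
Integrating over $y$ proves the bound. For $\rho=1$ it is an equality, since $P_0\le A$. ∎

## B Appendix: Equal Sample Sizes

The main lemma bounds $F$ by a product, with equality on the entries that determine $A$.

**Lemma 10 (Product bound).** *For a connected chain with $c_1\le\dots\le c_m$, there are numbers $0=X_0<X_1<\dots<X_m$ and $Y_0\ge\dots\ge Y_{m-1}\ge0$ such that*
$$F(b,a)\le X_bY_a\qquad(0\le a<m,\ a\le b\le m),$$
*with equality when $b=a$ or $b=a+1$.*

*Proof.* Set $X_0=0$, $X_1=1$, and
$$X_{k+1}=X_k\,\frac{F(k+1,k)}{F(k,k)}\quad(1\le k<m),\qquad Y_a=\frac{F(a+1,a)}{X_{a+1}}\quad(0\le a<m).$$
The two equalities follow from these definitions and $F(0,0)=0$.

For $1\le k<m$, connectedness and sorting give $c_{k+1}\ge c_k>u_k$, so $X_{k+1}>X_k$. Also,
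$$Y_k=\frac{F(k,k)}{X_k}\le\frac{F(k,k-1)}{X_k}=Y_{k-1}.$$

It remains to prove the inequality. For $i\le k$ and $v<c_{k+1}$, the ratio
$$\frac{(c_i-v)^+}{c_{k+1}-v}=\Big(1-\frac{c_{k+1}-c_i}{c_{k+1}-v}\Big)^+$$
is nonincreasing in $v$. Sum over $i\le k$, and compare $v=u_a$ with $v=u_k$ for $a<k$. This gives
$$\frac{F(k,a)}{c_{k+1}-u_a}\ge\frac{F(k,k)}{c_{k+1}-u_k}>0 .$$
Consequently,
$$\frac{F(k+1,a)}{F(k,a)}=1+\frac{c_{k+1}-u_a}{F(k,a)}\le1+\frac{c_{k+1}-u_k}{F(k,k)}=\frac{X_{k+1}}{X_k}.$$
Multiplying over $k=a+1,\dots,b-1$ yields $F(b,a)\le F(a+1,a)X_b/X_{a+1}=X_bY_a$. ∎

**Lemma 11.** *Every chain with $c_1\le\dots\le c_m$ has a schedule with $B(K)\le\kappa A$.*

*Proof.* We may assume that the chain is connected. Take $X$ and $Y$ from Lemma 10. Set $Y_m=0$ and $w_z=Y_{z-1}-Y_z\ge0$, so that $Y_a=\sum_{z>a}w_z$. The equalities in Lemma 10 give
$$A=\sum_{a=0}^{m-1}(X_{a+1}-X_a)Y_a=\sum_{z=1}^m w_zX_z . \tag{3}$$
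For any schedule, (2) and Lemma 10 give
$$B(K)\le\sum_{t=0}^{T-1}\big(X_{K_{t+1}}-(1-\lambda)X_{K_t}\big)Y_{K_t}
=\sum_{z=1}^m w_z\Big(X_{K_{\tau(z)}}+\lambda\sum_{t=1}^{\tau(z)-1}X_{K_t}\Big). \tag{4}$$

Let $r=\kappa$, and draw $\theta$ uniformly from $[0,1)$. For $x>0$, let $\gamma(x)$ be the smallest point of the grid $\{r^{j+\theta}:j\in\mathbb Z\}$ that is at least $x$. Then $\log_r(\gamma(x)/x)$ is uniform on $[0,1)$, so $\mathbb E\gamma(x)=x(r-1)/\ln r$.

While $K_{t-1}<m$, define
$$g_t=\gamma(X_{K_{t-1}+1}),\qquad K_t=\max\{b\le m:X_b\le g_t\}.$$
Then $K_t>K_{t-1}$. If $K_t<m$, then $g_{t+1}\ge X_{K_t+1}>g_t$, and hence $g_{t+1}\ge rg_t$.

Fix $z$. Since $K_{\tau(z)-1}+1\le z$, we have $g_{\tau(z)}\le\gamma(X_z)$. Using $X_{K_t}\le g_t$, the coefficient of $w_z$ in (4) is at most
$$\gamma(X_z)\Big(1+\frac{\lambda}{r-1}\Big).$$
This quantity has expectation $X_z(r-1+\lambda)/\ln r=\kappa X_z$. By (3), $\mathbb EB(K)\le\kappa A$, so some schedule meets the bound. ∎

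**Proof of Theorem 4.** Lemmas 9 and 11 give $P_\lambda\le\kappa P_0$. By (2), the best schedule for the sorted list is a shortest path in an acyclic graph with $O(M^2)$ arcs, whose lengths are obtained from prefix sums. Optimality of the constant follows from the lower bound in Theorem 3, proved next. ∎

## C Appendix: Mean Estimation Problem

**Proof of Theorem 3.** With $K\ge1$ members, every shortfall equals $s(K)$, where $s(x)=(1/x-1/m)^+$ for $x\ge1$. At the empty coalition, the shortfall is $s(1)$. By Lemma 9,
$$P_0=s(1)+\sum_{K=1}^{m-1}s(K)=H_{m-1}.$$
The upper bound on $P_\lambda$ follows from Lemma 11.

For the lower bound, define the nondecreasing potential
$$\Psi(K)=\int_1^{\max\{K,1\}}s(x)\,dx .$$
We claim that a round taking the coalition from $K$ to $K'$ members costs at least $\kappa(\Psi(K')-\Psi(K))$. This is immediate if $K'\le\max\{K,1\}$.

If $K'>K\ge1$, at most $K$ of the payments are renewals. The round thus costs at least
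$$\Big(\frac{K'}K-1+\lambda\Big)Ks(K)\ \ge\ \kappa\,Ks(K)\ln\frac{K'}K\ \ge\ \kappa\int_K^{K'}s(x)\,dx .$$
The first inequality is the definition of $\kappa$. The second holds because $xs(x)$ is nonincreasing.

If $K=0$ and $K'>1$, the round costs $K's(1)\ge(K'-1+\lambda)s(1)$, so the calculation for $K=1$ applies. This proves the claim.

Summing over the rounds of any plan gives $P_\lambda\ge\kappa\Psi(M)=\kappa(\ln m-1+1/m)$. ∎

## D Appendix: Unequal Sample Sizes

**Lemma 12 (The recursion).** *Equation (1) defines a strictly increasing sequence, and $\sqrt{\lambda j}-4/3\le d_j\le\sqrt{\lambda j}$.*

*Proof.* The function
$$\phi_j(x)=x-\sum_{i<j}\Big(1-\frac{x-d_i}\lambda\Big)^+$$
is continuous, strictly increasing and onto $\mathbb R$, so it has a unique zero $d_j$. Since $\phi_j(d_{j-1})=-1$, we have $d_j>d_{j-1}$.

Put $x_j=\sqrt{\lambda j}$ and $f(v)=\big(1-(x_j-\sqrt{\lambda v})/\lambda\big)^+$ on $[0,j]$. This function is nondecreasing and takes values in $[0,1]$. Therefore $Q_j=\sum_{i<j}f(i)$ lies in $[I_j-1,I_j]$, where
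$$I_j=\int_0^jf(v)\,dv=\frac2\lambda\int_0^{\min\{\lambda,x_j\}}(x_j-s)\Big(1-\frac s\lambda\Big)ds .$$
We always have $I_j\le x_j$. If $x_j\ge\lambda$, then $I_j=x_j-\lambda/3$.

Both bounds hold for $j=0$, and we proceed by induction. If $d_j>x_j$, then $d_j-d_i>x_j-x_i$ for all $i<j$. Equation (1) gives $d_j\le Q_j\le x_j$, a contradiction. If $d_j<x_j-4/3$, then $x_j>\lambda$, and $d_j-d_i<x_j-x_i$ for all $i<j$. Now (1) gives $d_j\ge Q_j\ge x_j-4/3$, again a contradiction. ∎

For a schedule of length-$m$ chains and $z\in[m]$, define
$$G_z(K)=1+\lambda\big(\tau(z)-1\big)+\big(K_{\tau(z)}-z\big).$$
This counts the entry and renewals of one early client until the schedule reaches $z$, plus the number of clients recruited beyond $z$ in that last round.

**Lemma 13 (Value of the scheduling game).** *Over all probability distributions on schedules ending at $m$,*
$$\min\ \max_{z\in[m]}\ \mathbb E\,G_z(K)=R_m .$$
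*Consequently, there is a probability vector $w$ on $[m]$ such that $\sum_z w_zG_z(K)\ge R_m$ for every schedule $K$.*

*Proof.* Every schedule satisfies
$$K_{\tau(z)}-z=\sum_{j=z+1}^m\mathbf 1\{\tau(j)=\tau(z)\}. \tag{5}$$

*Upper bound.* Put $\xi_k=(d_{m-1}-d_{m-k})/\lambda$, so that $0=\xi_1<\dots<\xi_m$. Draw $\theta$ uniformly from $[0,1)$. Include $k\in\{1,\dots,m-1\}$ in the schedule exactly when $[\xi_k,\xi_{k+1})$ meets $\theta+\mathbb Z$.

The number $\tau(z)-1$ is at most the number of points of $\theta+\mathbb Z$ in $[0,\xi_z)$, so $\mathbb E[\tau(z)-1]\le\xi_z$. For $j>z$, we have $\tau(j)=\tau(z)$ exactly when $[\xi_z,\xi_j)$ misses $\theta+\mathbb Z$. By (5) and (1),
$$\mathbb E[K_{\tau(z)}-z]=\sum_{j=z+1}^m\Big(1-\frac{d_{m-z}-d_{m-j}}\lambda\Big)^+=d_{m-z}.$$
Hence $\mathbb EG_z\le1+\lambda\xi_z+d_{m-z}=R_m$.

*Lower bound.* Suppose a random schedule has $\mathbb EG_z\le R$ for all $z$. Set $\delta_z=R-1-\lambda\,\mathbb E[\tau(z)-1]$. For $j>z$, the variable $\tau(j)-\tau(z)$ is a nonnegative integer with mean $(\delta_z-\delta_j)/\lambda$. By (5) and Markov's inequality,
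$$\delta_z\ge\mathbb E[K_{\tau(z)}-z]\ge\sum_{j=z+1}^m\Big(1-\frac{\delta_z-\delta_j}\lambda\Big)^+ .$$
In particular, $\delta_m\ge0=d_0$. If $\delta_j\ge d_{m-j}$ for all $j>z$, the display gives $\phi_{m-z}(\delta_z)\ge0$, and so $\delta_z\ge d_{m-z}$. Backward induction and $\tau(1)=1$ yield $R-1=\delta_1\ge d_{m-1}$.

The vector $w$ exists by the minimax theorem for finite zero-sum games. ∎

**Proof of Theorem 6.** The estimates on $R_M$ follow from Lemma 12.

*Upper bound.* Take the chain of an optimal binding plan from Lemma 2, and cut it into connected parts. Since $R_m$ increases with $m$, it suffices to find a schedule with $B(K)\le R_mA$ for a connected chain of length $m$. Its costs need not be sorted.

Fix a level $y\ge u_0$, since no payment covers a lower level. Define
$$z=\#\{k\in[m]:u_{k-1}\le y\},\qquad p=\#\{i\le z:c_i>y\}.$$
Exactly $p$ terms of $A$ cover $y$.

Under a schedule $K$, only payments in the first $\tau(z)$ rounds can cover $y$. In these rounds, each of the $p$ clients enters once and renews at most $\tau(z)-1$ times. The clients $z+1,\dots,K_{\tau(z)}$ enter only in the last of these rounds. So the weight of the payments covering $y$ is at most
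$$p\big(1+\lambda(\tau(z)-1)\big)+K_{\tau(z)}-z . \tag{6}$$

If $z<m$, then $y<u_z$, and $F(z,z)>0$ forces $p\ge1$. If $z=m$, then $K_{\tau(z)}=z$. In both cases (6) is at most $p\,G_z(K)$. Take expectations under the random schedule of Lemma 13 and integrate over $y$. This gives $\mathbb EB(K)\le R_mA$.

*Lower bound.* Take $w$ from Lemma 13 with $m=M$. Let $W_0=0$ and $W_k=w_1+\dots+w_k$. Define the population by
$$n_1=M,\quad c_1=1,\qquad n_i=1,\quad c_i=W_{i-1}\quad(2\le i\le M),\qquad u(N)=W_{(N-M+1)^+}.$$
Call $(N(S)-M+1)^+$ the *rank* of $S$. It equals $|S|$ if $1\in S$, and it is zero otherwise.

The full coalition has utility $1$, so it is the largest equilibrium. Adding the clients in the order $1,\dots,M$ shows that $P_0\le1$.

Now consider any plan. Let $0=K_0<K_1<\dots<K_T=M$ be the successive record values of its rank. These values form a schedule. Fix $z\in[M]$ and $y\in[W_{z-1},W_z)$.

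Every round up to and including the one that sets the record $K_{\tau(z)}$ starts at rank below $z$, and hence at utility at most $y$. Client $1$ and all clients $i>z$ have cost above $y$. All their payments in these rounds therefore cover $y$. We count them as follows.

- Client $1$ belongs to each of the first $\tau(z)$ coalitions that set a positive record, and it enters at least once. Its payments have weight at least $1+\lambda(\tau(z)-1)$.
- The coalition of rank $K_{\tau(z)}$ contains at least $K_{\tau(z)}-z$ clients with index above $z$. Each of them has received an entry payment.

The total weight at level $y$ is thus at least $G_z(K)$. Integrating gives $B_\lambda\ge\sum_z w_zG_z(K)\ge R_M$. Together with the upper bound, this forces $P_0=1$ and $P_\lambda=R_M$. ∎

**Proof of Theorem 7.** Lemmas 9 and 11 give $P_\lambda\le\kappa\lceil\rho\rceil P_0$. Since $\kappa\le e$, this and Theorem 6 give the claimed upper order.

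*Linear curve.* Let $1\le q\le L$ be integers and let $u(N)=N$. Take one large client of size $q$ and cost $q+L$. For each $j\in[L]$, take a small client of size $1$ and cost $q+j-1$. Then $N^*=q+L$. Recruiting the large client first and the small clients in order gives $P_0\le q+L\le2L$. The first entry is never free, so $P_0>0$.

In any plan, consider a round that raises the record size from $a$ to $b$, where $a\le q+L/2$. Assign to this round the integers $z\ge q$ with $a<z\le b$, and let $\ell$ be their number. Different rounds receive disjoint sets of integers. The values $\ell$ sum to at least $L/2$, because the last such round has $b>q+L/2$.

For an assigned $z$ and a level $y\in[z-1,z)$, exactly $z-q$ small clients have cost at most $y$. Every member of the new coalition entered at utility at most $a\le y$. There are two cases.

- *The coalition omits the large client.* Then at least $b-(z-q)\ge q$ entry payments of small clients cover $y$. The assigned levels contribute at least $q\ell$ to the bill.
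- *The coalition contains the large client.* Then at least $b-z$ such payments cover $y$, and the assigned levels contribute at least $\ell(\ell-1)/2$. In addition, the large client receives at least $\lambda(q+L-a)\ge\lambda L/2$ in this round. The sum is at least $\ell(\sqrt{\lambda L}-1/2)$.

No part of the bill is counted twice. Therefore
$$\frac{P_\lambda}{P_0}\ge\frac14\min\Big\{q,\ \sqrt{\lambda L}-\frac12\Big\}. \tag{7}$$

*Mean estimation.* Here the common curve is $\tilde u(N)=-1/\max\{N,1\}$. Modify the previous population in two ways. First, add $L$ clients with one sample and zero cost, who never need payment. Second, replace the cost $c$ of each original client $i$ by $1/n_i-1/(L+c)$.

The full coalition is still an equilibrium. Recruiting the free clients first and keeping them can only lower a bill. When they are present and the other members hold $N$ samples, an original client has shortfall
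$$\frac{(c-N)^+}{(L+c)(L+N)} .$$
Since $0\le c,N\le2L$, this lies between $(c-N)^+/(9L^2)$ and $(c-N)^+/L^2$. The price of exit is thus at least one ninth of the price in the linear example.

Finally, choose $L=\lfloor(M-1)/2\rfloor$ and $q=\min\{\lfloor\rho\rfloor,L\}$. Both populations have at most $M$ clients. Combining (7) with $P_\lambda/P_0\ge1$ gives the claimed lower order. ∎

## E Appendix: Different Utility Curves

**Proof of Theorem 8.** The upper bound is in Lemma 2. For the lower bound, give every client one sample, and set
$$U_1(N)=\mathbf 1\{N\ge M\},\quad c_1=1,\qquad U_i(N)=MN,\quad c_i=M(i-1)\quad(2\le i\le M).$$
The full coalition is an equilibrium. Client $1$ must enter at a size below $M$, and the order $1,\dots,M$ pays nobody else. Hence $P_0=1$.

If a plan makes a positive entry payment to some client $i\ge2$, it pays at least $M\ge1+\lambda(M-1)$.

Otherwise, each client $i\ge2$ enters only at a size of at least $i-1$. A round that exceeds the record size $a$ must then produce exactly the coalition $\{1,\dots,a+1\}$. There are $M$ such rounds, and each starts at a size below $M$. Client $1$ therefore has shortfall $1$ in at least $M$ rounds in which it is recruited or retained, and at least one of them is an entry. The bill is again at least $1+\lambda(M-1)$. ∎
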